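# Cutting-Planes for Unbounded Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

### Abstract

Jeroslow showed that two rules of deduction yield every valid inequality for

$$\text{(CMP)}\qquad Ax\ge b,\qquad x\ge 0,\qquad \sum_{h=1}^t\ \prod_{K\in J_h}\Big(\sum_{k\in K}x_k\Big)=0,\qquad x\in\mathbb R^r,$$

under a boundedness hypothesis on the linear constraints. We remove that hypothesis by adjoining $r$ variables. The rules, the real scalars and the single pass through the $t$ conditions are all retained, and no large constant is used. The same holds for every facial disjunctive system.

Both costs of the result are nearly the least possible.

- At least $r-1$ new variables are needed, in the worst case, by any construction that extends the faces one by one. Under the Strong Exponential Time Hypothesis, $r-O(1)$ are needed by any facial reformulation computed in nearly linear time.
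- Our derivations have length $\Pi=\prod_h|J_h|$, up to a linear factor. For each $\eta>0$ there are systems with $O(t)$ variables and constraints, and with $|J_h|$ a large constant, that require length $\Pi^{1-\eta}$, even if inequalities may be reused.

#### Key Words:

1. Cutting-planes
2. Complementarity
3. Unbounded polyhedra
4. Length of derivations

---

Balas [1] proved that the convex hull of a bounded facial disjunctive system can be formed by imposing one disjunction at a time. Jeroslow [11, Theorems 8 and 9] strengthened this to a completeness theorem for two rules of deduction. He also showed that the result can fail without boundedness. His remedy [11, Remark 2] is to leave the real numbers and calculate in an ordered field with an infinitely large element $M$.

The later convexification results known to us keep some form of boundedness. Nguyen, Richard and Tawarmalani [15] treat compact feasible sets. Del Pia, Linderoth and Zhu [6] allow unbounded variables, but not in the complementarity conditions. Kojima and Tunçel [12] need no bound, but they convexify a normalized homogeneous problem. That decides solvability, but it can retain directions along which no solution recedes. Hu et al. [9] optimize a given objective without bounds, by a Benders method that does not describe the hull.

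Our main result (Theorem 4) gives completeness over the reals for all facial systems, in twice the number of variables. Section 1 explains why the original variables do not suffice. Section 3 gives lower bounds on the number of new variables (Theorems 5 and 6) and on the length of derivations (Theorem 8). For convex sets and polyhedra we refer to [17].

## Section 1. Motivation and Basic Facts

We study systems in $x\in\mathbb R^r$ of the form

$$Ax\ge b,\tag{1}$$

$$\text{for each }h=1,\dots,t\text{ there is }I\in J_h\text{ with }A_ix=b_i\text{ for all }i\in I.\tag{2}$$

Here (1) has $m$ rows $A_ix\ge b_i$, which include $x\ge0$. Each $J_h$ is a non-empty family of sets of row indices.

Let $P$ be the polyhedron (1), and let $F_I$ be its face on which the rows in $I$ are tight. Every face has this form, the empty one after the row $0\ge-1$ is adjoined. So (1), (2) covers the facial systems of [11, Theorem 8]. The problem (CMP) is the case in which only rows $x_k\ge0$ occur in (2).

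Write $S_u$ for the set of points of $P$ satisfying the first $u$ conditions, and put

$$S=S_t,\qquad \Pi=\prod_{h=1}^t|J_h|,\qquad s_I(x)=\sum_{i\in I}(A_ix-b_i).$$

A *selection* is a tuple $(I_1,\dots,I_t)$ with $I_h\in J_h$. A *homogeneous solution* is a solution of (1), (2) with $b$ replaced by $0$.

There are two rules.

**(LC)** From two inequalities infer any non-negative combination of them, with the right-hand side decreased if desired.

**(CMC)$_h$** Infer $cx\ge c_0$ if, for every $I\in J_h$, one has an inequality
$$cx+\sum_{i\in I}\theta_{I,i}(A_ix-b_i)\ge c_0\qquad(\theta_{I,i}\in\mathbb R).$$

For (CMP) these are exactly the rules of [11]. A *derivation* is a finite list of inequalities, each of which is a row of (1) or follows from earlier entries by a rule. Its *length* is the number of entries. An entry may be used any number of times.

The geometric counterpart of (CMC)$_h$ is the *hull step*

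$$\Phi_h(K)=\operatorname{clconv}\bigcup_{I\in J_h}(K\cap F_I),$$

defined for closed convex $K$. The premiss belonging to $I$ agrees with the conclusion on $F_I$. Therefore:

$$\text{if the premisses of (CMC)}_h\text{ hold on }K,\text{ its conclusion holds on }\Phi_h(K).\tag{3}$$

Put $K_0=P$ and $K_h=\Phi_h(K_{h-1})$. We shall strengthen the following result.

**Theorem 1** (Balas [1], Jeroslow [11]): Suppose that $\{x\mid Ax\ge b'\}$ is non-empty and bounded for some $b'$. Then $K_u=\operatorname{clconv}S_u$ for all $u$, and the derivable inequalities are exactly those valid for $S$.

We first determine what the rules derive in general. Call a derivation of $cx\ge c_0$ *layered* if it has the following shape for some $\theta\ge0$. For each selection, the inequality

$$cx+\theta s_{I_1}(x)+\dots+\theta s_{I_t}(x)\ge c_0\tag{4}$$

is obtained by (LC) alone. Then (CMC)$_1$ removes the term $\theta s_{I_1}$, (CMC)$_2$ removes $\theta s_{I_2}$, and so on, with no further use of (LC). Such a derivation can be written with length $O((m+t)\Pi)$.

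The next lemma is essentially the homogeneous form of Theorem 1; compare [12, Section 4]. Tilting an inequality about a face, as in (4), is also how branching is simulated by cuts in [5] and [2].

**Lemma 2:** The following are equivalent.

1) $cx\ge c_0$ is derivable.

2) $cx\ge c_0$ is valid for $S$, and $cy\ge0$ for every homogeneous solution $y$.

3) $cx\ge c_0$ has a layered derivation.

**Proof:** Let $\hat S$ consist of the pairs $(\lambda,x)$ such that $\lambda\ge0$ and $x$ solves (1), (2) with $\lambda b$ in place of $b$. Statement 2) says that $cx\ge c_0\lambda$ on $\hat S$. The rows of (1) have this property, and (LC) preserves it. So does (CMC)$_h$, since at each point of $\hat S$ the added terms of one premiss vanish. Thus 1) implies 2).

Assume 2) and fix a selection. Put $s(\lambda,x)=\sum_h\sum_{i\in I_h}(A_ix-\lambda b_i)$. The cone defined by $\lambda\ge0$, $Ax\ge\lambda b$, $s(\lambda,x)\le0$ lies in $\hat S$. The Farkas Lemma therefore gives an identity

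$$cx-c_0\lambda+\theta s(\lambda,x)=\mu(Ax-\lambda b)+\mu_0\lambda,\qquad \theta,\mu,\mu_0\ge0.$$

An increase in $\theta$ can be absorbed by increasing $\mu$, so one $\theta$ serves for all selections. Setting $\lambda=1$ shows that (4) follows by (LC).

Now fix $I_{h+1},\dots,I_t$ and let $I_h$ range over $J_h$. The inequalities $cx+\theta\sum_{g\ge h}s_{I_g}(x)\ge c_0$ are the premisses of an instance of (CMC)$_h$ whose conclusion is $cx+\theta\sum_{g>h}s_{I_g}(x)\ge c_0$. Induction on $h$ gives 3), and 3) plainly implies 1). Q.E.D.

Under the hypothesis of Theorem 1 the only homogeneous solution is $0$. In general there may be others that are not directions of $S$. Stronger local rules cannot eliminate them.

**Proposition 3:** For each $t$ there is a system with $t$ complementary pairs for which $\operatorname{clconv}S\ne P$, although the solutions of (1) and any $t-1$ of the conditions have closed convex hull $P$.

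**Proof:** For $y,z\in\mathbb R^t$ take

$$y,z\ge0,\qquad y_1+\dots+y_t\ge1,\qquad z_1=\dots=z_t,\qquad y_jz_j=0\quad(j=1,\dots,t).\tag{5}$$

Then $S=P\cap\{z=0\}$. If condition $j$ is omitted, the solutions include $S$ and the ray $\{(e_j,\rho\mathbf 1)\mid\rho\ge0\}$. Their closed convex hull thus contains $S+\mathbb R_+(0,\mathbf 1)=P$. Q.E.D.

Hence no sound rules produce even one non-trivial cut for (5), if they operate on real linear inequalities in $(y,z)$ and each inference uses fewer than all $t$ conditions.

## Section 2. The Main Result

Put $\sigma(x)=x_1+\dots+x_r$. The *companion* of (1), (2) is the following system in $(x,w)\in\mathbb R^{2r}$:

$$Ax\ge b,\qquad Aw\ge\sigma(x)\,b,\tag{1'}$$

$$\text{for each }h\text{ there is }I\in J_h\text{ with }A_ix=b_i\text{ and }A_iw=\sigma(x)b_i\text{ for all }i\in I.\tag{2'}$$

Since $b$ is constant, these constraints are linear, and they include $w\ge0$. So the companion again has the form (1), (2), with $2m$ rows and with the same $t$ and $|J_h|$. The companion of an instance of (CMP) is an instance of (CMP), in which $x_k+w_k$ replaces $x_k$ in the products.

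Primes will mark objects that belong to the companion, and $\pi(x,w)=x$.

The new rows come from multiplying (1) by $\sigma(x)$ and writing $w$ for $\sigma(x)x$. This is one aggregated product of the kind used by Sherali and Adams [18]. Its purpose here is to force every non-zero direction to carry a feasible point of its own selection. A point and a ray of one selection are also the certificate of unboundedness in [9].

**Theorem 4:** For every system (1), (2), bounded or not and consistent or not, the following hold.

1) $\pi(S'_u)=S_u$ for $u=0,\dots,t$.

2) An inequality $cx\ge c_0$ is valid for $S$ if and only if it is derivable in the companion by (LC) and (CMC)$_1,\dots,$(CMC)$_t$. It then has a layered derivation, of length $O((m+t)\Pi)$.

3) $\pi(K'_u)=\operatorname{clconv}S_u$ for $u=0,\dots,t$.

**Proof:** Clearly $\pi(S'_u)\subseteq S_u$. If $x\in S_u$, then $(x,\sigma(x)x)\in S'_u$, using the same sets $I$. This proves 1). It also shows that an inequality in $x$ derived in the companion is valid for $S$.

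Conversely, let $cx\ge c_0$ be valid for $S$, and hence for $S'$. By Lemma 2, applied to the companion, it is enough to show $cy\ge0$ for each homogeneous solution $(y,z)$ of the companion.

The rows $Aw-\sigma(x)b\ge0$ have no constant term, so they are unchanged in the homogeneous system. Thus, for some selection,

$$Ay\ge0,\qquad Az\ge\sigma(y)b,\qquad A_iy=0,\quad A_iz=\sigma(y)b_i\quad(i\in I_1\cup\dots\cup I_t).\tag{6}$$

If $y=0$ there is nothing to prove. Otherwise $\sigma(y)>0$, because $y\ge0$. Put $\bar x=z/\sigma(y)$. By (6),

$$\bar x+\rho y\in F_{I_1}\cap\dots\cap F_{I_t}\subseteq S\qquad\text{for all }\rho\ge0.$$

So $c\bar x+\rho\,cy\ge c_0$ for all $\rho\ge0$, which gives $cy\ge0$. This proves 2).

The closed convex hull of finitely many polyhedra is a polyhedron [17, Theorem 19.6]. Hence $K'_u$ and $\pi(K'_u)$ are polyhedra. Since $K'_u\supseteq S'_u$, we obtain $\pi(K'_u)\supseteq\operatorname{clconv}S_u$.

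For the reverse inclusion, apply 2) to the first $u$ conditions. This does not change (1'). Every inequality valid for $S_u$ then has a layered derivation using (CMC)$_1,\dots,$(CMC)$_u$ in that order. By (3) it holds on $K'_u$. These inequalities define $\operatorname{clconv}S_u$, and they include $0\ge1$ when $S_u$ is empty. Q.E.D.

In the language of [11], the co-proposition $CT(\mathcal P_t)$ of the companion contains every valid cut for $S$.

As an illustration, consider $-z_1\ge0$ in (5), and write $w=(y',z')$. The companion has the row $\sum_jy'_j\ge\sum_j(y_j+z_j)$. If a selection sets some $z_j$ to zero, then (4) with $\theta=1$ follows from $z_j-z_1\ge0$. For the one remaining selection it follows from $\sum_jy'_j-z_1\ge0$.

**Remark 1:** The rows $x\ge0$ can be dispensed with, since Lemma 2 does not use them. Take $\sigma(x)=\sum_{i=1}^m(A_ix-b_i)$. In (6), $\sigma(y)$ is then replaced by $\sum_iA_iy$. If this number is positive, the proof is unchanged. If it is zero, then $Ay=0$, so $S$ is invariant under translation along $y$, and $cy=0$ provided $S\ne\emptyset$.

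Thus 1) always holds, and 2) holds for consistent systems. If $S=\emptyset$, Lemma 2 still derives $0\ge1$, so 3) always holds.

**Remark 2:** Up to closure, part 3) extends to nonlinear constraints. Let $P$ be any non-empty closed convex subset of $\mathbb R^r_+$. Let each alternative be $P\cap\{g=0\}$, where $g$ is affine and non-negative on $P$.

Let $C$ be the closed cone generated by $\{1\}\times P$. It consists of the positive multiples of that set and the pairs $(0,y)$ with $y$ in the recession cone of $P$ [17, Theorem 8.2]. Let $\hat g$ be the linear form with $\hat g(1,x)=g(x)$, and put

$$C_0=\{(\lambda,x,w)\mid(\lambda,x)\in C,\ (\sigma(x),w)\in C\},\qquad g'=\hat g(\lambda,x)+\hat g(\sigma(x),w).$$

The companion is the section $\lambda=1$ of $C_0$, with the alternatives $g'=0$. We claim that $\operatorname{cl}\pi(K'_u)=\operatorname{clconv}S_u$.

Let $C_u$ be the sum of the cones $C_0\cap\{g'_1=\dots=g'_u=0\}$ over all selections for the first $u$ conditions. It is closed, because the summands are closed and lie in the non-negative orthant. Each $g'$ is non-negative on $C_0$, so $C_{u-1}\cap\{g'_u=0\}\subseteq C_u$. By induction, $\{1\}\times K'_u\subseteq C_u$.

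If $cx\ge c_0$ is valid for $S_u$, then $cx\ge c_0\lambda$ on each summand. This is immediate for $\lambda>0$, and for $\lambda=0$ it follows by the argument after (6). So the inequality holds on $K'_u$. Since also $\pi(K'_u)\supseteq S_u$, the claim follows.

## Section 3. Sharpness of the Main Result

We begin with the number of variables. A *facewise extension* of $P$ with $k$ new variables consists of a polyhedron $P'\subseteq\mathbb R^{r+k}$ and a polyhedron $F'\subseteq P'$ for each face $F$ of $P$, such that

$$\pi(F'_1\cap\dots\cap F'_l)=F_1\cap\dots\cap F_l\qquad\text{for all faces }F_1,\dots,F_l,\ l\ge1.\tag{7}$$

A facial system on $P$ is extended by replacing each alternative $F$ with $F'$. The companion is of this kind, with $k=r$. No limit is placed on the number of inequalities or on the cost of finding them.

**Theorem 5:** Let $r\ge2$ and $P=\{x\in\mathbb R^r_+\mid x_1+\dots+x_{r-1}\le1\}$. There is a facial system on $P$, with $S$ finite and non-empty, that has the following property. In every facewise extension with $k\le r-2$, the coordinate $x_r$ remains unbounded above after any finite sequence of hull steps.

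**Proof:** Let $v_1,\dots,v_r$ be the vertices of $P$, and let $G_j$ be the facet not containing $v_j$. Take the conditions "$x\in G_j$ or $x=v_j$" for $j=1,\dots,r$. The $G_j$ have no common point, so $S=\{v_1,\dots,v_r\}$.

Define the convex sets

$$Q_j=\{w\in\mathbb R^k\mid(e_r,w)\text{ is in the recession cone of }G'_j\}.$$

By (7), the polyhedron $\bigcap_{j\ne i}G'_j$ projects onto the ray $v_i+\mathbb R_+e_r$. Its recession cone therefore contains a vector $(e_r,w)$. So any $r-1$ of the $Q_j$ meet. Since $k+1\le r-1$, Helly's theorem gives a point $\bar w$ in all of them.

We claim that every set $K$ reached from $P'$ by hull steps contains $S'$ and recedes in the direction $(e_r,\bar w)$. This is true of $P'$. Suppose it is true of $K$, and apply the step for condition $j$, which retains $S'$.

Choose $i\ne j$. By (7), the set $\{v_i\}'\cap\bigcap_{l\ne i}G'_l$ contains a point, and this point lies in $S'\cap G'_j$. The ray from it in direction $(e_r,\bar w)$ lies in $K\cap G'_j$. The next set is closed and convex and contains this ray, so it too recedes in that direction. Q.E.D.

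By (3), the valid cut $x_r\le0$ cannot be derived in such an extension. The worst-case number of new variables for facewise extensions is therefore $r-1$ or $r$. We do not decide which.

For reformulations that may rewrite the conditions freely, we have a conditional bound. The Strong Exponential Time Hypothesis (SETH) [10] says that for each $\delta>0$ there is $\kappa$ such that $\kappa$-SAT in $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$. The division of variables into blocks below is a standard device; see [16].

**Theorem 6:** There is an absolute constant $c^*$ for which SETH implies the following. Fix $r$, $k$ and $\alpha\ge1$. Suppose a deterministic algorithm converts each rational system (1), (2) in $r$ variables, of encoding length $L$, in time $O(L^\alpha)$, into a system of the same form in $(x,w)\in\mathbb R^{r+k}$. Suppose the inequalities in $x$ derivable in the new system are exactly those valid for $S$. Then $k\ge r/\alpha-c^*$.

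**Proof:** We may assume $r\ge3$. Given a $\kappa$-CNF formula in $n$ variables, with $n$ large, divide the variables into $g=\lfloor(r-1)/2\rfloor$ blocks, padded to equal size. Identify the $N=2^{\lceil n/g\rceil}$ assignments of a block with the vertices of the polygon $\operatorname{conv}\{(a,a^2)\mid a=1,\dots,N\}$.

Let $P$ be the product of $g$ such polygons and the half-line $x_r\ge0$, with any spare coordinate fixed at $0$. For each clause impose the condition that either $x_r=0$, or some block is at a vertex whose assignment satisfies the clause. The encoding length is $N$ times a polynomial in $n$. If the formula is satisfiable, $x_r$ is unbounded on $S$. Otherwise $x_r=0$ on $S$.

We claim that the formula is satisfiable exactly when the new system has a homogeneous solution $(e_r,w)$. Upper bounds on $x_1,\dots,x_{r-1}$ are valid, hence derivable. By Lemma 2, these coordinates vanish in every homogeneous solution.

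- If the formula is unsatisfiable, then $x_r\le0$ is derivable, and Lemma 2 excludes a solution $(e_r,w)$.
- If there is no such solution, then $x_r=0$ in every homogeneous solution. So $x_r$ is bounded on each of the finitely many polyhedra that make up the new solution set. Lemma 2 then derives an upper bound on $x_r$, so the formula is unsatisfiable.

With $x=e_r$, the homogeneous rows define a pointed polyhedron $Q\subseteq\mathbb R^k_+$, and each selection defines a face of $Q$. It is therefore enough to test the vertices of $Q$.

Let $L'=O(L^\alpha)$ be the encoding length of the new system. After lexicographic perturbation, $Q$ has $O(L'^{\,k/2})$ vertices by the Upper Bound Theorem [14]. Searching their graph by pivoting lists and tests all vertices of $Q$ in time $O(L'^{\,k/2+c_1})$, where $c_1$ is an absolute constant.

Satisfiability is thus decided in time $2^{n\alpha(k/2+c_1)/g}$ times a polynomial, for every $\kappa$. SETH forces $\alpha(k/2+c_1)\ge g\ge r/2-1$. Take $c^*=2+2c_1$. Q.E.D.

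In particular, an algorithm that runs in time $O(L^\alpha)$ for every $\alpha>1$ needs $k\ge r-c^*$. For fixed $r$ the companion is computed within that time, with $k=r$.

We turn to length. A layered derivation visits every selection, and one might hope to do much better by reusing inequalities. For bivalent programs, lower bounds that allow reuse were proved by Dash [5] and, for stronger rules, by Sheshadri [19]. Those bounds are exponential in a fractional power of the size of the instance. Theorem 8 nearly reaches the full count $\Pi$. It uses conditions with many alternatives, and makes no claim about bivalent programs.

We need points on the parabola $p(z)=(z,z^2)$ such that few tuples of them lie close to any one hyperplane. Norms below are maximum norms.

**Lemma 7:** Fix $N\ge2$. For each $t$ there are a rational $\tau\in(0,1)$ and integers $\xi_{i,a}\in[1,B]$, for $1\le i\le t$ and $1\le a\le N$, with the following properties. The integers are distinct for each fixed $i$, and $\log B$ and $\log(1/\tau)$ are bounded by a polynomial in $t$.

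Moreover, suppose $\|\xi'-\xi\|\le\tau$. Let $W\subseteq\{1,\dots,t\}$ have $\omega\ge1$ elements, let $f_0\in\mathbb R$, and let $f_i\in\mathbb R^2$ satisfy $\|f_i\|\ge\rho>0$ for $i\in W$. Then at most $2^{2\omega+1}$ tuples $a\in\{1,\dots,N\}^W$ satisfy

$$\Big|f_0+\sum_{i\in W}f_i\cdot p(\xi'_{i,a_i})\Big|<\tau\rho.\tag{8}$$

**Proof:** Let $M(\xi)$ be the matrix with one row $(1,p(\xi_{1,a_1}),\dots,p(\xi_{t,a_t}))$ for each $a\in\{1,\dots,N\}^t$. It has $2^{O(t^2)}$ minors, each an integer polynomial in $\xi$ of degree at most $3t$. Call a minor *proper* if it is not identically zero.

The product of the proper minors has degree less than some $B=2^{O(t^2)}$. It is therefore non-zero at some point $\xi\in\{1,\dots,B\}^{tN}$, which we fix. The differences $\xi_{i,a}-\xi_{i,a'}$ occur among the minors, so they are non-zero.

Choose an integer $H=2^{O(t^3)}$ that bounds the absolute values and Lipschitz constants of all minors on $[0,B+1]^{tN}$. Put $\tau=1/((4t+2)H)$. At $\xi'$, every proper minor has absolute value at least $1/2$. Consequently every submatrix has the same rank at $\xi'$ as at a real point $\zeta$ with algebraically independent coordinates.

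Let $T$ be the set of tuples satisfying (8), which we may assume non-empty. Let $M_T$ be the submatrix formed by the first column, the columns belonging to $W$, and one row for each tuple in $T$.

Take a largest non-singular square submatrix $\Delta$ of $M_T(\xi')$. By Cramer's rule, $\Delta^{-1}$ has operator norm at most $(2t+1)\cdot2H=1/\tau$. Adjust the coordinates of $f=(f_0,(f_i)_{i\in W})$ in the columns of $\Delta$ so that the rows meeting $\Delta$ annihilate the vector. By (8), each coordinate changes by less than $\rho$. Those rows span the row space. Hence $M_T(\xi')$ has a kernel vector in which every block $f_i$, $i\in W$, is non-zero.

Whether some kernel vector has $f_i\ne0$ is determined by the ranks of $M_T$ with and without the two columns of $i$. So $M_T(\zeta)$ has such a vector for each $i\in W$. A real vector space is not a finite union of proper subspaces. Therefore $M_T(\zeta)$ has a kernel vector $f^*$ with $f^*_i\neq0$ for all $i\in W$.

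The field $E=\mathbb Q(f^*)$ has transcendence degree at most $2\omega+1$. Consider the $N\omega$ numbers $y_{i,a}=f^*_i\cdot p(\zeta_{i,a})$ with $i\in W$. They satisfy

$$\sum_{i\in W}y_{i,a_i}=-f^*_0\qquad(a\in T).$$

Let $\nu$ be the rank of the zero-one coefficient vectors of these equations. Then $E(y)$ has transcendence degree at most $N\omega-\nu$ over $E$. Since $f^*_i\ne0$, each $\zeta_{i,a}$ with $i\in W$ is algebraic over $E(y)$. Thus

$$N\omega\le(2\omega+1)+(N\omega-\nu),$$

that is, $\nu\le2\omega+1$. A space of dimension $\nu$ projects injectively onto some $\nu$ coordinates, so it contains at most $2^\nu$ zero-one vectors. Hence $|T|\le2^{2\omega+1}$. Q.E.D.

The next proof borrows from the study of resolution. It uses parity contradictions on expanders [20], critical assignments and bottleneck counting [7], and an entry of intermediate complexity [4]. Large alphabets were used to obtain nearly full width in [3]. Lemma 7 is what allows the count to be made for arbitrary real inequalities.

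**Theorem 8:** For each $\eta\in(0,1)$ there is an integer $D\ge2$ such that, for infinitely many $t$, some inconsistent system (1), (2) has the following properties.

1) It has $2t+1$ variables, $O(t)$ rows, bounded $P$, and rational data of size polynomial in $t$. Also $|J_h|=D$ for all $h$.

2) Every derivation of $0\ge1$, in the system or in its companion, has length at least $D^{(1-\eta)t}=\Pi^{1-\eta}$.

The same holds for instances of (CMP), with $O(t)$ variables. The implied constants depend on $\eta$.

**Proof:** *A parity contradiction.* By [13], we may fix $d>48/\eta$ for which there are infinitely many $d$-regular graphs whose eigenvalues, apart from one copy of $d$, have absolute value at most $2\sqrt d$. Take such a graph on $\{1,\dots,t\}$, with $t$ large, and let $\Gamma(i)$ be the set of neighbours of $i$. The graph is connected and not bipartite.

By the expander mixing lemma [8], vertex sets $X,Y$ with no edge between them satisfy $|X||Y|\le4t^2/d$. Hence:

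$$\text{if }|Y|\ge t/3,\text{ at most }12t/d\text{ vertices have no neighbour in }Y.\tag{9}$$

A *letter* at $i$ is a zero-one vector $s_i=(s_{ij})_{j\in\Gamma(i)}$ with even sum. There are $q=2^{d-1}$ letters at $i$, which we also number $0,\dots,q-1$. A *word* $s$ has one letter at each vertex. Consider the equations

$$\sum_{i\in\Gamma(j)}s_{ij}\equiv\chi_j\pmod 2\qquad(j=1,\dots,t),\tag{10}$$

where $\chi_1=1$ and all other $\chi_j$ are $0$. Summing them shows that no word satisfies them all.

Call a word *$j$-critical* if it violates equation $j$ only. If $j\ne j'$ are both neighbours of $i$, then changing $s_{ij}$ and $s_{ij'}$ turns a $j$-critical word into a $j'$-critical word. The zero word is $1$-critical, and any two vertices are joined by a walk of even length. So $j$-critical words exist for every $j$.

For a set $Z$ of words, let $U(Z)$ be the set of $j$ for which $Z$ contains a $j$-critical word. The map $U$ preserves unions. Say that $Z$ *depends on* $i$ if changing only the letter at $i$ can change membership in $Z$.

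If $Z$ does not depend on $i$, the exchange just described shows that $\Gamma(i)$ lies either within $U(Z)$ or within its complement. Applying (9) to both sets gives:

$$\text{if }t/3\le|U(Z)|\le2t/3,\text{ then }Z\text{ depends on at least }(1-24/d)t\text{ indices.}\tag{11}$$

*The system.* Choose $N\ge2$ so that $D=qN$ satisfies $D^{\eta/2}\ge8q^2$. Take $\xi,B,\tau$ from Lemma 7, and put $\varepsilon=\tau/(q(2B+3))$. For each $i$, introduce variables $(u_i,v_i)$ and the edge inequalities of the polygon with the $D$ vertices

$$p(\xi_{i,a}+\ell\varepsilon),\qquad 1\le a\le N,\quad 0\le\ell<q.$$

The vertex displayed *carries* the letter $\ell$. Condition $i$ of (2) says that $(u_i,v_i)$ is one of these vertices.

For each $j$, and each choice of vertices $p(z_i)$, $i\in\Gamma(j)$, whose letters violate equation $j$, add the row

$$\sum_{i\in\Gamma(j)}(v_i-2z_iu_i+z_i^2)\ge\varepsilon^2.\tag{12}$$

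At a tuple of vertices the left side equals $\sum(u_i-z_i)^2$. Distinct vertices of a polygon have abscissas at least $\varepsilon$ apart, so (12) excludes exactly the chosen combination. There are at most $tD^d$ such rows. The system is inconsistent because (10) is.

To obtain the form (CMP), introduce slack variables for the polygon edges. In either form, add one last non-negative variable and the equation $\sigma(x)=\Lambda$. Here $\Lambda$ is an integer of polynomial size that exceeds the sum of the other variables on the product of the polygons. This gives 1).

Call $a\in\{1,\dots,N\}^t$ a *cell*. For a cell $a$ and a word $s$, the *test point* $x(a,s)$ has $(u_i,v_i)=p(\xi_{i,a_i}+s_i\varepsilon)$, and its other variables are fixed by their equations. In the companion we also set $w=\Lambda x$, so that each row and its copy hold at the same test points.

On test points, every variable is one fixed affine function of the $(u_i,v_i)$. Each entry of a derivation therefore takes the form

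$$f_0+\sum_{i=1}^tf_i\cdot(u_i,v_i)\ge0,\tag{13}$$

with coefficients independent of the cell.

Put $\omega=\lceil(1-24/d)t\rceil-1$. For large $t$ we have $\omega\ge(1-\eta/2)t$. Given an entry and a cell $a$, let $Z$ be the set of words $s$ for which the entry fails at $x(a,s)$. Call the entry *wide at $a$* if $Z$ depends on at least $\omega$ indices.

*Every cell has a wide entry.* Fix a derivation of $0\ge1$ and a cell $a$. A row (12) for equation $j$, or its copy, has $U(Z)\subseteq\{j\}$. All other rows have $Z=\emptyset$. The entry $0\ge1$ has $|U(Z)|=t$. Take the first entry with $|U(Z)|\ge t/3$. It is not a row of the system.

If it comes from (LC), then $Z$ lies in the union of the corresponding sets for the two premisses. So $|U(Z)|<2t/3$, and the entry is wide by (11).

If it comes from (CMC)$_i$, split $Z$ into the sets $Z_\ell=Z\cap\{s\mid s_i=\ell\}$. On test points of the cell with $s_i=\ell$, the conclusion agrees with the premiss for the vertex $p(\xi_{i,a_i}+\ell\varepsilon)$. Hence $|U(Z_\ell)|<t/3$ for each $\ell$.

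Adding these sets one at a time, we reach a union $Z^*$ with $t/3\le|U(Z^*)|<2t/3$. If $Z^*$ depends on an index other than $i$, so does $Z$. By (11), the entry is again wide.

*Each entry is wide at few cells.* Fix an entry (13) that is wide at some cell. At least $\omega$ of its blocks $f_i$ are non-zero. Let $W$ consist of $\omega$ indices with the largest norms $\|f_i\|$, and let $\rho>0$ be the least of these norms.

Suppose the entry is wide at $a$. Fewer than $\omega$ indices have $\|f_i\|>\rho$, so $Z$ depends on some $i$ with $\|f_i\|\le\rho$. A change of the letter at $i$ alters the left side of (13) by less than $\rho\,q\varepsilon(2B+3)=\tau\rho$. Some such change alters the truth of (13). So, for some word $s$, the left side at $x(a,s)$ has absolute value less than $\tau\rho$.

There are $q^t$ choices of $s$, and $N^{t-\omega}$ choices of the $a_i$ with $i\notin W$. Fix these, absorb the terms outside $W$ into $f_0$, and apply Lemma 7 with $\xi'_{i,a}=\xi_{i,a}+s_i\varepsilon$. At most $2^{2\omega+1}$ choices of $(a_i)_{i\in W}$ remain. The entry is therefore wide at no more than $q^tN^{t-\omega}2^{2\omega+1}$ cells.

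Each of the $N^t$ cells needs a wide entry. The length of the derivation is thus at least

$$\frac{N^\omega}{q^t\,2^{2\omega+1}}\ \ge\ \frac{D^\omega}{(8q^2)^t}\ \ge\ D^{(1-\eta/2)t-\eta t/2}\ =\ D^{(1-\eta)t}.$$

Q.E.D.

For these systems Theorem 4 supplies derivations of length $O(t\,\Pi)$. So the exponent $1$ of $\Pi$ in that theorem cannot be replaced by a smaller constant, even if the rules are applied in any order and a factor polynomial in the encoding length is allowed.
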